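# Boundary concentration of directionally sparse optimal controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe directionally sparse optimal controls as the weight $\alpha$ of the $L^2$ control cost tends to zero. The setting is a tracking problem for the Poisson or heat equation on a product domain with at most three sparse directions. Control and observation act on the whole domain, and there are no control bounds. For bounded desired states and two or three sparse directions, the limit control contains no point actuators. For desired states of class $H^2\cap H_0^1$ in the sparse directions, the controls converge in measure to a square integrable function, and the remaining mass concentrates on the boundary of the region where the limit control acts. Our main result is that, for a residual set of such desired states in $C^k$, $2\le k\le\infty$, concentration occurs at *every* point of this boundary. This proves, for generic data, a behavior that Herzog, Stadler, and Wachsmuth observed numerically. No regularity of the free boundary is assumed, and genericity cannot be dropped.

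**Key words.** directional sparsity, measure-valued control, control device placement, concentration, free boundary

**AMS subject classifications.** 49K20, 49N60, 49J52, 35R35

## 1. Introduction

Herzog, Stadler, and Wachsmuth [13] introduced directional sparsity as a convex way of deciding where control devices should be installed. Without control bounds, their problem is

$$(\mathcal P_\alpha)\qquad \text{Minimize}\quad J_\alpha(u)=\frac12\|\mathcal Su-y_d\|^2+\frac\alpha2\|u\|^2+\beta\int_\Omega|u(x)|\,dx .$$

Here $\beta>0$, and $\Omega\subset\mathbb R^n$ carries the sparse directions. The value $u(x)$ lies in a Hilbert space $Z$; for the heat equation, $u(x)\in L^2(0,T)$ is the signal applied at $x$. For $\alpha=0$ the problem is posed over $Z$-valued measures.

In [13, section 5.2] it is observed that, as $\alpha\to0$, the computed controls appear to concentrate on the interface between the controlled and uncontrolled regions, and an analysis of this effect is proposed. The question matters for device placement because the solution $u_0$ of $(\mathcal P_0)$ gives the limiting distribution of optimally placed devices (section 5).

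To state our results, we write

$$\mu=|u_0|=\rho\,dx+\mu_s,\qquad u_0=e\,\mu,\qquad \mathcal C=\operatorname{supp}\mu,\tag{1.1}$$

where $\mu_s$ is singular with respect to Lebesgue measure. We call $\rho e$ the *bulk* of the control. Under the standing assumptions below, which include $n\le3$, we prove the following.

- If $y_d\in L^\infty(\Omega;Z)$, then $\mu$ charges no set of capacity zero. For $n=2,3$ there are no point actuators (Theorem 2.3).
- If $y_d\in H^2\cap H_0^1(\Omega;Z)$, then $\rho\in L^2(\Omega)$, $\operatorname{supp}\mu_s\subset\partial\mathcal C$, and $|u_\alpha-\rho e|\,dx\rightharpoonup\mu_s$ as $\alpha\to0$ (Theorems 2.6 and 3.3).
- For a residual set of such $y_d$ of class $C^k$, $2\le k\le\infty$, one has $\operatorname{supp}\mu_s=\partial\mathcal C$ (Theorem 4.4). This is the main result.
- In general the bulk does not disappear. If $y_d=\mathcal Su_d$ with $u_d\in L^2(\Omega;Z)$, then $u_0\to u_d$ in total variation as $\beta\to0$ (Theorem 3.4).

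We next relate these results to earlier work. Control costs of $L^1$ type were proposed for device placement in [21] and posed in measure spaces in [10]. The limit $\alpha\to0$ is studied in [22] under control bounds, which exclude concentration. Directional sparsity is extended to semilinear equations in [9], and the direct optimization of actuator supports is treated in [3]. The closest work is that of Kunisch, Pieper, and Vexler [15], who established well-posedness and optimality conditions for the parabolic problem $(\mathcal P_0)$; see also [18] for its approximation by $(\mathcal P_\alpha)$. Their conditions confine $\mathcal C$ to a level set of the norm of the adjoint state, but do not say how the mass is distributed there. The absence of Dirac masses for bounded data is due to Pieper and Vexler [19] in the scalar elliptic case. Finitely supported solutions are assumed in fast convergence results such as [20].

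Our analysis passes through a fourth-order obstacle problem. Regularity for the scalar biharmonic obstacle problem goes back to [8, 11], and its free boundary is analyzed in [1] under flatness and accessibility assumptions. If the free boundary is smooth, a Taylor expansion suggests a surface layer, much as in the junction conditions for singular arcs [16]. Here the constraint is vector valued, the forcing depends on the solution, and nothing is assumed about the free boundary. We argue indirectly instead. If concentration were absent near a boundary point for an open set of data, the derivative of the solution with respect to the data would solve an overdetermined biharmonic problem for arbitrary forcing. A blow-up shows that this is impossible. To our knowledge, the results listed above are new for directional sparsity.

Section 2 analyzes the limit problem, and section 3 proves convergence of the bulk. The main theorem is proved in section 4. Section 5 draws the consequences for device placement.

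**Standing assumptions.** The domain $\Omega\subset\mathbb R^n$, $n\in\{1,2,3\}$, is bounded and either convex or of class $C^{1,1}$. The space $Z$ is a separable real Hilbert space with product $z\cdot z'$ and norm $|z|$. The linear operator $A:D(A)\subset Z\to Z$ is m-accretive, that is, $Az\cdot z\ge0$ and $I+A$ is onto. Then $D(A)$ is dense and $A^\star$ is m-accretive. The adjoint equation is governed by
$$\Lambda=-\Delta+A$$
with Dirichlet conditions on $\partial\Omega$. The symbols $\nabla$, $\Delta$, $D^k$ refer to $x\in\Omega$.

*Example* 1.1 (elliptic PDE). Let $Z=L^2(\Omega_2)$, and let $A$ be the negative Dirichlet Laplacian of a bounded domain $\Omega_2$. The state equation is the Poisson equation on $\Omega\times\Omega_2$.

*Example* 1.2 (parabolic PDE). Let $Z=L^2(0,T)$ and $Az=-z'$ on $\{z\in H^1(0,T):z(T)=0\}$. The state equation is $y_t-\Delta y=u$, $y(0)=0$. A constant conductivity can be removed by scaling $x$.

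The undirected elliptic problem is the case $Z=\mathbb R$, $A=0$.

**Function spaces.** We put $H=L^2(\Omega;Z)$ and write $\|\cdot\|$ and $(\cdot,\cdot)$ for $L^2$ norms and products. Further,
$$W=H^2(\Omega;Z)\cap H_0^1(\Omega;Z),\qquad V=W\cap L^2(\Omega;D(A)),\qquad \mathcal M=C_0(\Omega;Z)^\star .$$
The norm of $\mathcal M$ is the total variation, which replaces the integral in $(\mathcal P_0)$.

Completing $D(A)$ with respect to the seminorm $(Az\cdot z)^{1/2}$ gives a Hilbert space and a linear map $Q$ into it with $|Qz|^2=Az\cdot z$. Let $\lambda_i$ be the Dirichlet eigenvalues of $\Omega$, and let $q_i\in Z$ be the coefficients of $q$ in the eigenbasis. From
$$|(\lambda_i+A)q_i|^2=\lambda_i^2|q_i|^2+2\lambda_i|Qq_i|^2+|Aq_i|^2$$
we see that $\Lambda:V\to H$ is an isomorphism. The same expansion gives

$$\begin{aligned}&\|\Delta q\|^2+2\|\nabla Qq\|^2\le\|\Lambda q\|^2,\qquad \|\nabla q\|^2+\|Qq\|^2=(\Lambda q,q),\\ &\|\nabla\Delta q\|^2+2\|\Delta Qq\|^2\le\|\nabla\Lambda q\|^2\quad\text{if }\Lambda q\in H_0^1(\Omega;Z).\end{aligned}\tag{1.2}$$

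The space $V$ embeds into $C^{0,1/2}(\overline\Omega;Z)$ and is dense in $C_0(\Omega;Z)$. Hence the relation
$$(\mathcal Su,\Lambda q)=\langle u,q\rangle\quad\text{for all }q\in V$$
defines an injective control-to-state map $\mathcal S:\mathcal M\to H$. For nonnegative measures, $\rightharpoonup$ denotes convergence against $C(\overline\Omega)$.

## 2. Analysis of the limit problem

### 2.1. Optimality conditions and local estimates

The first lemma collects known facts; see [13, Lemma 3.1] and [15, 18].

**Lemma 2.1.** *For $y_d\in H$ and $\alpha\ge0$, problem $(\mathcal P_\alpha)$ has a unique solution $u_\alpha$. Put $y_\alpha=\mathcal Su_\alpha$, $r_\alpha=y_d-y_\alpha$, and $p_\alpha=\Lambda^{-1}r_\alpha$. The solution is characterized by*

$$u_\alpha=\frac1\alpha\Big(1-\frac{\beta}{|p_\alpha|}\Big)^+p_\alpha\qquad(\alpha>0),\tag{2.1}$$

$$|p_0|\le\beta,\qquad u_0=e\mu\ \text{ with }e=p_0/\beta,\qquad \mathcal C\subset K:=\{|p_0|=\beta\}\qquad(\alpha=0).\tag{2.2}$$

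*The map $y_d\mapsto r_\alpha$ is nonexpansive in $H$. Every minimizing sequence $(u^j)$ of $J_0$ satisfies $\mathcal Su^j\to y_0$ in $H$ and $|u^j|\rightharpoonup\mu$. This applies to $u_\alpha$ as $\alpha\to0$.*

*Proof.* Existence and uniqueness follow from the direct method and the injectivity of $\mathcal S$. Conditions (2.1) and (2.2) say that $p_\alpha$ is a subgradient of the control cost at $u_\alpha$. For two desired states, monotonicity of the subdifferential gives $(\delta y,\delta r)=\langle\delta u,\delta p\rangle\ge0$, and hence $\|\delta r\|\le\|\delta y_d\|$.

By (2.2), $J_0(u)-J_0(u_0)\ge\frac12\|\mathcal S(u-u_0)\|^2$. A minimizing sequence therefore satisfies $\mathcal Su^j\to y_0$ and $\|u^j\|_{\mathcal M}\to\|u_0\|_{\mathcal M}$, and it converges weakly-$\star$ to $u_0$. Every limit point of $|u^j|$ dominates $\mu$ and has the same mass, so it equals $\mu$.

Finally, $T_s=(I-s\Delta)^{-1}$ maps $\mathcal M$ into $H$, does not increase the norm of $\mathcal M$, and commutes with $\mathcal S$. Letting $\alpha\to0$ and then $s\to0$ in $J_0(u_\alpha)\le J_\alpha(T_su_0)$ shows that $u_\alpha$ is minimizing. ∎

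The set $K$ is compact in $\Omega$, because $p_0\in C_0(\Omega;Z)$. In the next lemma, $\|\cdot\|_{k,\gamma}$ is the norm of the Bessel potential space $H^{k,\gamma}(\mathbb R^n)$, which equals $W^{k,\gamma}$ for integer $k$.

**Lemma 2.2.** *Let $k\in\mathbb R$, $1<\gamma<\infty$, and $\zeta,\zeta'\in C_c^\infty(\Omega)$ with $\zeta'=1$ near $\operatorname{supp}\zeta$. For $u\in\mathcal M$ and $q\in V$,*

$$\begin{aligned}\|\zeta\mathcal Su\|_{k+2,\gamma}&\le C\big(\|\zeta'u\|_{k,\gamma}+\|\mathcal Su\|\big),\\ \|\zeta q\|_{k+2,\gamma}+\|\zeta Qq\|_{k+1,\gamma}&\le C\big(\|\zeta'\Lambda q\|_{k,\gamma}+\|\Lambda q\|\big).\end{aligned}$$

*For standard cutoffs between concentric balls of radii $R<R'$, the constant grows at most like a power of $(R'-R)^{-1}$.*

*Proof.* For $\lambda>0$, the operators $(\lambda+A)^{-1}$ and $(\lambda+A^\star)^{-1}$ have norm at most $\lambda^{-1}$, and $Q(\lambda+A)^{-1}$ has norm at most $\lambda^{-1/2}$. Differentiation in $\lambda$ produces further resolvent factors. With $\lambda=1+|\xi|^2$, the symbols
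$$\lambda(\lambda+A)^{-1},\qquad\lambda(\lambda+A^\star)^{-1},\qquad\lambda^{1/2}Q(\lambda+A)^{-1}$$
thus have $j$th derivatives of size $O(|\xi|^{-j})$. By Mikhlin's theorem for Hilbert space valued functions [4, Theorem 6.1.6], they are multipliers on $L^\gamma$. Now
$$(1-\Delta+A)(\zeta q)=\zeta\Lambda q+\zeta q-2\operatorname{div}(q\nabla\zeta)+q\Delta\zeta .$$
The same identity holds weakly with $(A^\star,\mathcal Su,u)$ in place of $(A,q,\Lambda q)$. Taking Fourier transforms, we obtain the asserted estimates with the last terms replaced by $\|\zeta'\mathcal Su\|_{k+1,\gamma}$ and $\|\zeta'q\|_{k+1,\gamma}$. Finitely many repetitions with nested cutoffs lower this order below $-2$, where the $L^2$ norm is an upper bound. Only finitely many derivatives of the cutoffs enter. ∎

### 2.2. Absence of point actuators

We test the adjoint equation with the control, in the spirit of [7].

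**Theorem 2.3.** *If $y_d\in L^\infty(\Omega;Z)$, then $y_0\in H_0^1(\Omega;Z)$ and $\mu\in H^{-1}(\Omega)$. Thus $\mu$ charges no set of $H^1$-capacity zero. In particular, it has no atoms if $n\ge2$ and charges no rectifiable curve if $n=3$. If $y_d\in W$, then also*

$$\|\nabla r_\alpha\|^2\le\|\Delta y_d\|\,\|r_\alpha\|\qquad\text{for all }\alpha\ge0.\tag{2.3}$$

*Proof.* Let $\alpha>0$. By (2.1), $u_\alpha$ is a monotone Lipschitz function of $p_\alpha$, and it is pointwise a nonnegative multiple of $p_\alpha$. Therefore

$$(u_\alpha,-\Delta p_\alpha)=(\nabla u_\alpha,\nabla p_\alpha)\ge0,\qquad(u_\alpha,Ap_\alpha)\ge0 .\tag{2.4}$$

Adding these gives $(u_\alpha,r_\alpha)\ge0$. Since $(-\Delta+A^\star)y_\alpha=u_\alpha$, we obtain
$$\|\nabla y_\alpha\|^2\le(u_\alpha,y_\alpha)\le(u_\alpha,y_d)\le\|u_\alpha\|_{\mathcal M}\|y_d\|_{L^\infty}.$$
Letting $\alpha\to0$ shows $y_0\in H_0^1(\Omega;Z)$. For $\varphi\in C_c^\infty(\Omega)$, the embedding $H^1\subset L^4$ now yields
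$$\int\varphi\,d\mu=(y_0,\Lambda(\varphi e))=(\nabla y_0,\nabla(\varphi e))+(y_0,\varphi Ae)\le C\|\varphi\|_{H^1}.$$
Hence $\mu\in H^{-1}(\Omega)$, and such measures vanish on sets of capacity zero.

Let $y_d\in W$. Expansion in the eigenbasis shows $(\nabla y_\alpha,\nabla r_\alpha)=(u_\alpha,-\Delta p_\alpha)\ge0$. Hence $\|\nabla r_\alpha\|^2\le(\nabla y_d,\nabla r_\alpha)$, which gives (2.3) for $\alpha>0$. The case $\alpha=0$ follows in the limit. ∎

### 2.3. A scalar fourth-order equation

For $q\in V$ we collect the derivatives that will occur in the list
$$\mathbf jq=(\Lambda q,\ \nabla\Lambda q,\ q,\ \nabla q,\ D^2q,\ D^3q,\ Qq,\ \nabla Qq,\ D^2Qq).$$

**Lemma 2.4.** *Let $y_d\in W$ and $\alpha\ge0$, and omit the index $\alpha$. The function $v=(\beta^2-|p|^2)/(2\beta)\in H^2(\Omega)$ satisfies*

$$\Delta^2v=\beta^{-1}p\cdot u-G,\qquad \beta G=-\Delta y_d\cdot p+y_d\cdot(r+\Delta p)+\Theta,\tag{2.5}$$

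*where $\Theta$ is the following quadratic form in $\mathbf jp$:*
$$\Theta=-|r|^2-2r\cdot\Delta p+2|D^2p|^2+2|\nabla Qp|^2-2\nabla r:\nabla p+2\nabla\Delta p:\nabla p+2\Delta Qp\cdot Qp .$$
*The function $G$ is bounded in $L^2_{\rm loc}(\Omega)$, uniformly for $\alpha\ge0$ and $y_d$ in bounded subsets of $W$. If $\alpha_j\to0$ and $y_d^j\to y_d$ in $W$, the corresponding functions $G^j$ converge in $L^1_{\rm loc}(\Omega)$ to the function $G_0$ belonging to $y_d$.*

*Proof.* By (2.3), (1.2), and interior regularity, $r$, $p$, and $Qp$ are bounded in $H^1$, $H^3_{\rm loc}$, and $H^2$, respectively. Thus $p$, $\nabla p$, $Qp$ are locally bounded, and $r$, $D^2p$, $\nabla Qp$ lie in $L^6_{\rm loc}$. This gives the bound for $G$.

For $\varphi\in C_c^\infty(\Omega)$ we have $\Lambda(\varphi p)=\varphi r-2\nabla\varphi\cdot\nabla p-p\Delta\varphi$. The identity $\langle u,\varphi p\rangle=(y_d-r,\Lambda(\varphi p))$ therefore reads
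$$p\cdot u=-\Delta y_d\cdot p+y_d\cdot Ap-|r|^2-2\operatorname{div}(r\cdot\nabla p)+\Delta(r\cdot p).$$
Inserting $Ap=r+\Delta p$ and $r\cdot p=\beta\Delta v+|\nabla p|^2+|Qp|^2$ proves (2.5).

For the last assertion we use the compactness of gradients for equations with measure data; compare [6]. By Lemma 2.1, $r^j\to r_0$ in $H$. The controls are bounded in $\mathcal M$, which embeds into $H^{-1/2,8/7}$. By Lemma 2.2, $r^j$ is locally bounded in $H^{3/2,8/7}$, so by interpolation it converges in $W^{1,8/7}_{\rm loc}$. A second application of Lemma 2.2 gives $\mathbf jp^j\to\mathbf jp_0$ in $L^{8/7}_{\rm loc}$. Hence $G^j\to G_0$ in measure, and the $L^2_{\rm loc}$ bound completes the proof. ∎

We shall use a Caccioppoli inequality. Fix $\zeta\in C_c^\infty(B_1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{1/2}$. If $w\in H^2(B_1)$ and $\Delta^2w=\sigma$ is a measure, then

$$\tfrac12\|\Delta(\zeta^2w)\|^2\le\int\zeta^4w\,d\sigma+C\|w\|_{L^2(B_1)}^2 .\tag{2.6}$$

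Indeed, $\Delta w\,\Delta(\zeta^4w)=(\Delta(\zeta^2w)+a_1)(\Delta(\zeta^2w)+a_2)$ with $|a_i|\le C(\zeta|\nabla w|+|w|)$. Integration by parts gives $\|\zeta\nabla w\|^2\le2\|w\|\|\Delta(\zeta^2w)\|+C\|w\|^2$, and Young's inequality yields (2.6).

The next lemma is a variant of a level set property proved in [2]. We need its pointwise form.

**Lemma 2.5.** *Let $w\in H^2_{\rm loc}(\Omega)$, and let $\Delta^2w=\sigma$ be a locally finite measure. At almost every $x_0\in\{w=0\}$, we have $\sup_{B_R(x_0)}|w|=o(R^4)$ as $R\to0$, and the Lebesgue density of $\sigma$ vanishes.*

*Proof.* Let $x_0$ be a density point of $\{w=0\}$ that is a Lebesgue point of the density of $\sigma$ and at which the singular part of $|\sigma|$ has density zero. Put $w_R=R^{-4}w(x_0+R\,\cdot)$ and $M(R)=\sup_{B_1}|w_R|$. The measures $\Delta^2w_R$ have bounded mass in $B_1$. By (2.6), the $C^{0,1/2}$ norm of $w_R$ on $B_{1/2}$ is at most $C(M(R)+1)$.

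Every point of $B_{1/2}$ is within a distance $\delta(R)\to0$ of a zero of $w_R$ in $B_{1/2}$. Thus
$$M(R/2)\le C\delta(R)^{1/2}(M(R)+1).$$
It follows first that $M$ is bounded near zero, and then that $M(R)\to0$. Consequently $\Delta^2w_R\to0$ in distributions, so the density of $\sigma$ at $x_0$ is zero. ∎

**Theorem 2.6.** *If $y_d\in W$, then $\rho=G_0\chi_K\in L^2(\Omega)$ and $\operatorname{supp}\mu_s\subset\partial\mathcal C$.*

*Proof.* By (2.2) and (2.5),

$$\Delta^2v_0=\mu-G_0,\qquad v_0\ge0,\qquad \mathcal C\subset K=\{v_0=0\}.\tag{2.7}$$

Lemma 2.5 gives $\rho=G_0$ a.e. on the compact set $K$. In the interior of $\mathcal C$ we have $v_0=0$, and so $\mu=G_0\,dx$ there. ∎

## 3. Convergence of the bulk

Weak convergence of $|u_\alpha|$ does not distinguish concentration from oscillation, and it would allow the bulk to arise from many small spikes. We exclude this by a dead core argument; see [5] for energy methods of this kind.

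We call $(v,\nu)$ an *$\alpha$-pair* if $v\in H^2(\Omega)$ and

- $\nu=\alpha^{-1}\max(0,-v)\,dx$, in the case $\alpha>0$;
- $v\ge0$ and $\nu\ge0$ is a measure with $v\nu=0$, in the case $\alpha=0$.

**Lemma 3.1.** *There is $\varepsilon_0=\varepsilon_0(n)>0$ with the following property. Let $(v,\nu)$ be an $\alpha$-pair with $\Delta^2v=\nu-G$ in $B_R(x_0)\subset\Omega$. Suppose that $g>0$, $0<\varepsilon\le\varepsilon_0$, $\alpha\le\varepsilon_0R^4$, and*

$$\sup_{B_R(x_0)}|v+\alpha g|\le\varepsilon gR^4,\qquad \sup_{0<s\le R}s^{-n}\int_{B_s(x_0)}|G-g|\,dx\le\varepsilon g .\tag{3.1}$$

*Then $|v(x_0)+\alpha g|\le\alpha g\,\varepsilon/\varepsilon_0$.*

*Proof.* We first show that (3.1) holds with $R/2$ in place of $R$. Replacing $v$ by $v(x_0+R\,\cdot)/(gR^4)$ and $\alpha$ by $\alpha/R^4$, we may assume $R=g=1$. Put $w=v+\alpha$, so that $|w|\le\varepsilon$.

If $\alpha>0$, then $\nu-1=-\min(w/\alpha,1)$. If $\alpha=0$, then $w(\nu-1)=-w$ and $w\ge0$. In both cases $w(\nu-1)\le-w^2/\varepsilon_0$. Since $\Delta^2w=(\nu-1)+(1-G)$, inequality (2.6) gives
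$$\tfrac12\|\Delta(\zeta^2w)\|^2+\varepsilon_0^{-1}\|\zeta^2w\|^2\le C\varepsilon^2 .$$
By the interpolation inequality $\|f\|_{L^\infty}\le C\|f\|^{1-n/4}\|\Delta f\|^{n/4}$,
$$\sup_{B_{1/2}}|w|\le C\varepsilon_0^{(4-n)/8}\varepsilon\le\varepsilon/16$$
if $\varepsilon_0$ is small. This proves the claim.

If $\alpha=0$, we can halve the radius indefinitely and obtain $v(x_0)=0$. Otherwise we stop at the first radius $R'$ with $\alpha>\varepsilon_0R'^4$. Then $|v(x_0)+\alpha g|\le\varepsilon gR'^4\le\alpha g\,\varepsilon/\varepsilon_0$. ∎

**Lemma 3.2.** *Let $(v^j,\nu^j)$ be $\alpha_j$-pairs with $\Delta^2v^j=\nu^j-G^j$. Suppose that $\alpha_j\to0$, $v^j\to v$ uniformly, and $G^j\to G$ in $L^1_{\rm loc}(\Omega)$. Let $F\subset\{G>0\}$ be measurable, with $\sup_{B_R(x_0)}|v|=o(R^4)$ for almost every $x_0\in F$. Then the Lebesgue densities $\rho^j$ of $\nu^j$ converge to $G$ in measure on $F$.*

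*Proof.* We may assume $F\subset\Omega'\Subset\Omega$ with $\Omega'$ open. By the weak type $(1,1)$ estimate, every subsequence has a further subsequence along which $(G^j-G)\chi_{\Omega'}$ and its maximal function tend to zero a.e.

Fix such a point $x_0\in F$ that is also a Lebesgue point of $G$ and at which $v$ has the stated decay. Put $g=G(x_0)$. Given $\varepsilon\le\varepsilon_0$, choose $R$ so small that $B_R(x_0)\subset\Omega'$ and that $(v,G)$ satisfies (3.1) with $\alpha=0$ and $\varepsilon/2$. Then Lemma 3.1 applies to $v^j$ for large $j$.

If $\alpha_j>0$, it gives $|\rho^j(x_0)-g|\le g\varepsilon/\varepsilon_0$. If $\alpha_j=0$, it gives $v^j(x_0)=0$, and so $\rho^j(x_0)=G^j(x_0)$ by Lemma 2.5, outside a null set. Hence $\rho^j\to G$ a.e. on $F$ along the subsequence. ∎

**Theorem 3.3.** *Let $y_d\in W$. As $\alpha\to0$,*

$$|u_\alpha-\rho e|\,dx\rightharpoonup\mu_s .\tag{3.2}$$

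*In particular, $u_\alpha\to\rho e$ in measure on $\Omega$, and in $L^1$ on every closed set disjoint from $\partial\mathcal C$. On every open set $O$ that meets $\operatorname{supp}\mu_s$, we have $\|u_\alpha\|_{L^2(O;Z)}\to\infty$.*

*Proof.* By Lemma 2.1, $p_\alpha\to p_0$ uniformly. Therefore $|p_\alpha|\to\beta$ uniformly on $\{u_\alpha\ne0\}$. By (2.1),
$$\nu_\alpha:=\frac{\max(0,-v_\alpha)}\alpha=|u_\alpha|\frac{|p_\alpha|+\beta}{2\beta},\qquad\frac{p_\alpha\cdot u_\alpha}\beta=|u_\alpha|\frac{|p_\alpha|}\beta .$$
Both functions differ from $|u_\alpha|$ by $o(1)$ in $L^1(\Omega)$. Lemma 2.4 thus gives $\Delta^2v_\alpha=\nu_\alpha-\widetilde G_\alpha$ with $\widetilde G_\alpha\to G_0$ in $L^1_{\rm loc}(\Omega)$.

By Lemma 2.5 and Theorem 2.6, Lemma 3.2 applies with $F=\{\rho>0\}$. Dominated convergence yields $(\rho-|u_\alpha|)^+\to0$ in $L^1(\Omega)$. Hence
$$\big||u_\alpha|-\rho\big|\,dx=\big(|u_\alpha|-\rho+2(\rho-|u_\alpha|)^+\big)\,dx\rightharpoonup\mu_s .$$
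Since $u_\alpha-|u_\alpha|e\to0$ in $L^1$, this proves (3.2).

It follows that $u_\alpha\to\rho e$ in $L^1$ on every closed $\mu_s$-null set. Such sets exhaust $\Omega$ up to arbitrarily small Lebesgue measure, which gives convergence in measure. Finally, an $L^2(O)$ bound along a sequence would force $\mu_s(O)=0$. ∎

The same lemma shows that the bulk dominates for reachable desired states and small $\beta$. The desired states of [13, Examples 5.1 and 5.2] are reachable in this sense.

**Theorem 3.4.** *Let $\alpha=0$ and $y_d=\mathcal Su_d$ with $u_d\in H$. Then $\|u_0-u_d\|_{\mathcal M}\to0$ as $\beta\to0$. In particular, $\rho\to|u_d|$ in $L^1(\Omega)$ and $\mu_s(\Omega)\to0$.*

*Proof.* We omit the index zero on $r,p,v,G$. Expansion in the eigenbasis shows $y_d\in W$, and (2.5) becomes $G=u_d\cdot e+\Theta/\beta$. From $\|r\|^2=\langle u_d-u_0,p\rangle$ we obtain

$$\beta^{-1}\|r\|^2+\int_\Omega(|u_d|-u_d\cdot e)\,dx=\|u_d\|_{\mathcal M}-\|u_0\|_{\mathcal M}.\tag{3.3}$$

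Both terms on the left are nonnegative. Hence $r\to0$, and $u_0\to u_d$ weakly-$\star$. By lower semicontinuity of the norm, both sides of (3.3) tend to zero. In particular, $\|r\|^2=o(\beta)$.

By (1.2), (2.3), and $|p|\le\beta$,
$$\|\Theta\|_{L^1}\le C\big(\|r\|^2+\|\nabla r\|\,(r,p)^{1/2}\big)\le C\big(\|r\|^2+\beta^{1/2}\|r\|\big)=o(\beta).$$
Thus $G\to|u_d|$ in $L^1(\Omega)$, while $0\le v\le\beta/2$. Lemma 3.2 with $F=\{u_d\neq0\}$ gives $(|u_d|-\rho)^+\to0$ in $L^1(\Omega)$. Since $\mu(\Omega)\le\|u_d\|_{\mathcal M}$, it follows that $\mu\to|u_d|\,dx$ in total variation.

Finally, $\big|u_d-|u_d|e\big|^2\le2|u_d|(|u_d|-u_d\cdot e)$. By (3.3) and the Cauchy–Schwarz inequality, $|u_d|e\to u_d$ in $L^1$. ∎

## 4. Concentration on the entire boundary

So far $\mu_s$ could be zero. We now show that it generically charges every part of $\partial\mathcal C$. In this section $\beta$ is fixed, $\alpha=0$, and the index zero is omitted.

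Let $X=W\cap C^2(\Omega;Z)$, where $C^2(\Omega;Z)$ carries the topology of locally uniform convergence of derivatives up to order two. We call a Fréchet space $Y$ *admissible* if it embeds continuously into $X$ and its closure in $X$ contains $\psi z$ for all $\psi\in C_c^\infty(\Omega)$ and $z\in Z$. In Example 1.2, the functions in $C^k(\overline\Omega\times[0,T])$ that vanish on $\partial\Omega\times[0,T]$ form an admissible space for each $2\le k\le\infty$. The analogous spaces are admissible in Example 1.1.

In the next three lemmas we fix a ball $O=B_{R_0}\Subset\Omega$ and write $B_R$ for concentric balls. We put
$$\mathcal N=\{y_d\in X:\mu_s(O)=0\},\qquad\|h\|_*=\|h\|_W+\|h\|_{C^2(\overline O)}.$$

### 4.1. Rigidity in the absence of concentration

**Lemma 4.1.** *Let $y_d\in\mathcal N$. Then $\mathbf jp\in W^{1,6}_{\rm loc}(O)$, uniformly for bounded $\|y_d\|_*$, and $G$ is continuous in $O$. On each component of $O\cap\{G>0\}$, either $\rho\equiv G$ or $\rho\equiv0$, and $\rho=0$ in the rest of $O$. In particular, $\rho$ has a continuous representative in $O$.*

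*Proof.* In $O$ we have $u=\rho e$ with $0\le\rho\le|G|$. Lemma 2.2 with $\gamma=2$ shows that $r\in H^2$, $p\in H^4$, and $Qp\in H^3$ locally in $O$. By (2.5), $G\in L^6_{\rm loc}(O)$. Lemma 2.2 with $\gamma=6$ now gives $\mathbf jp\in W^{1,6}_{\rm loc}(O)$. Hence $G$ is continuous and $v\in C^3(O)$.

Let $U$ be a component of $O\cap\{G>0\}$. Since $\Delta^2v=-G\chi_{O\setminus K}$, the function $\Delta v$ is superharmonic in $U$. Suppose that $v(x)=\Delta v(x)=0$ at some $x\in U$. The means of $\Delta v$ over small balls around $x$ are then nonpositive, so the spherical means of $v$ do not increase with the radius. As $v\ge0$, it vanishes near $x$.

Thus $U\cap\{v=\Delta v=0\}$ is open and closed in $U$. Since $\Delta v=0$ a.e. on $K$, either $U\subset K$ or $|U\cap K|=0$. The assertions follow from $0\le\rho=G\chi_K$. ∎

In particular, the bulk density cannot jump unless singular mass is present nearby. The next lemma shows that the alternative in Lemma 4.1 also forces strong stability with respect to the data. A superscript $t$ marks the quantities belonging to $y_d+th$.

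**Lemma 4.2.** *Let $y_d,h\in X$, and suppose that $y_d+th\in\mathcal N$ for all small $|t|$. For $R<R_0$ and small $|t|$,*

$$\|\rho^t-\rho\|_{L^\infty(B_R)}+\|\mathbf j(p^t-p)\|_{W^{1,6}(B_R)}\le C|t|\,\|h\|_*,\tag{4.1}$$

$$\|G^t-G+t\,\Delta h\cdot e\|_{L^\infty(B_R)}\le C|t|\,\|h\|_*^{\vartheta}\|h\|^{1-\vartheta}.\tag{4.2}$$

*Here $\vartheta\in(0,1)$ and $C$ are independent of $t$ and $h$.*

*Proof.* We consider radii in $[R_0/2,R_1]$ with a fixed $R_1<R_0$, and we assume $\tau:=|t|\|h\|_*\le1$. The Gagliardo–Nirenberg inequality, applied separately to $\Lambda q$, $q$, and $Qq$, gives a $\vartheta\in[3/4,1)$ with

$$\|\mathbf jq\|_{L^\infty(B_R)}\le C\big(\|\mathbf jq\|_{W^{1,6}(B_R)}+\|\Lambda q\|\big)^\vartheta\|\Lambda q\|^{1-\vartheta}.\tag{4.3}$$

We apply this to $q=p^t-p$, for which $\|\Lambda q\|\le|t|\|h\|$. By Lemma 4.1, the functions $\mathbf jp^t$ are uniformly bounded on $B_{R_1}$. Since $\Theta$ is quadratic, (2.5) yields

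$$\|G^t-G+t\,\Delta h\cdot e\|_{L^\infty(B_R)}\le C\big(\|\mathbf j(p^t-p)\|_{L^\infty(B_R)}+|t|\|h\|_{L^\infty}\big).\tag{4.4}$$

*First step.* We claim that, for every $x\in B_{R_1}$,

$$|\rho^t(x)-\rho(x)|\le2\sup_{|s|\le|t|}|G^s(x)-G(x)|.\tag{4.5}$$

By Lemma 4.1 and (4.3), applied to $p^s-p^{s'}$, the function $(s,x)\mapsto G^s(x)$ is continuous. We show that $s\mapsto\rho^s(x)$ is continuous at each $s_0$.

If $G^{s_0}(x)\le0$, this follows from $0\le\rho^s\le(G^s)^+$. Otherwise $G^s\ge c>0$ on a fixed ball around $x$ for $s$ near $s_0$. On this ball either $\rho^s\equiv0$ or $\rho^s\equiv G^s$. Since $\rho^s=\Delta^2v^s+G^s$ is continuous in $s$ as a distribution, the same alternative holds for all $s$ near $s_0$.

Now $\rho^s(x)\in\{0,G^s(x)\}$ for every $s$. Inequality (4.5) is immediate if $\rho(x)$ and $\rho^t(x)$ are both zero or both positive. If exactly one is positive, we move from that endpoint to the first $s$ with $\rho^s(x)=0$. By continuity $G^s(x)=0$ there, and (4.5) follows again.

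*Second step.* Let $\Phi(R)=\sup_{|s|\le|t|}\|\rho^s-\rho\|_{L^\infty(B_R)}$, which is bounded for $R\le R_1$. In $B_{R_1}$ we have
$$|u^s-u|\le|\rho^s-\rho|+\rho|e^s-e|\le|\rho^s-\rho|+C\tau .$$
For $R<R'\le R_1$ and $|s|\le|t|$, Lemma 2.2 therefore gives an exponent $\ell$ with

$$\|\mathbf j(p^s-p)\|_{W^{1,6}(B_R)}\le C(R'-R)^{-\ell}\big(\Phi(R')+\tau\big).\tag{4.6}$$

Combining (4.3)–(4.6) with Young's inequality, we find
$$\Phi(R)\le C(R'-R)^{-\ell}\big(\Phi(R')+\tau\big)^\vartheta\tau^{1-\vartheta}\le\tfrac12\Phi(R')+C(R'-R)^{-\ell/(1-\vartheta)}\tau .$$
The standard iteration lemma [12, Chapter V, Lemma 3.1] removes the term $\frac12\Phi(R')$ and gives $\Phi(R)\le C(R_1-R)^{-\ell/(1-\vartheta)}\tau$. Together with (4.6), this is (4.1).

Estimate (4.2) follows from (4.1), (4.3), (4.4), and $\|h\|_{L^\infty}\le C\|h\|_*^\vartheta\|h\|^{1-\vartheta}$. ∎

### 4.2. The overdetermined linearization

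**Lemma 4.3.** *Let $Y$ be admissible, and let $y_d$ be an interior point of $\mathcal N\cap Y$ in $Y$. Suppose that the two-sided limit $\dot r=\lim_{t\to0}(r^t-r)/t$ exists in $H$ for every $h\in Y$. Then the open set $E=O\cap\{\rho>0\}$ satisfies $|E|=0$ or $|E|=|O|$.*

*Proof. First step: linearization.* Fix $h\in Y$. The quotients $(v^t-v)/t$ converge in $H^2(\Omega)$ to $\dot v=-e\cdot\Lambda^{-1}\dot r$, and

$$\|\dot v\|_{H^2(\Omega)}\le C\|h\|.\tag{4.7}$$

By (4.1) and (4.3), the quotients $\mathbf j(p^t-p)/t$ converge locally uniformly in $O$. Hence $(G^t-G)/t$ converges locally uniformly to a function $\dot G$, and (4.2) gives

$$\|\dot G+\Delta h\cdot e\|_{L^\infty(B_R)}\le C\|h\|_*^\vartheta\|h\|^{1-\vartheta}.\tag{4.8}$$

By (2.7) and (4.1), the quotients $(\rho^t-\rho)/t$ converge weakly-$\star$ in $L^\infty_{\rm loc}(O)$ to $\dot\rho=\Delta^2\dot v+\dot G$. In particular, $\Delta^2\dot v$ is a locally bounded function in $O$.

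On $E$ we have $v^t\ge0=v$ for both signs of $t$. Thus $\dot v=0$ on $E$, and $\Delta^2\dot v=0$ there because $E$ is open. Likewise $\rho^t\ge0=\rho$ on $O\setminus E$, so $\dot\rho=0$ a.e. on this set. We arrive at

$$\Delta^2\dot v=-\dot G\,\chi_{O\setminus E}\ \text{ in }O,\qquad\dot v=0\ \text{ on }E.\tag{4.9}$$

The equation holds across $\partial E$ without any boundary term. This is what makes (4.9) overdetermined.

*Second step: blow-up.* Suppose that $0<|E|<|O|$. Choose density points $a,b\in O$ of $E$ and of $O\setminus E$, respectively. For small $\varepsilon$, the intermediate value theorem gives a point $x_\varepsilon$ on the segment $[a,b]$ such that $E$ fills exactly half of $B_\varepsilon(x_\varepsilon)$. Along a sequence $\varepsilon\to0$,
$$x_\varepsilon\to x_*,\qquad\chi_{O\setminus E}(x_\varepsilon+\varepsilon\,\cdot)\to\chi\quad\text{weakly-}\star\text{ in }L^\infty(\mathbb R^n).$$
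Here $0\le\chi\le1$, and $\chi$ has mean $1/2$ on $B_1(0)$. Moreover $x_*\in\overline E\subset K$, so $|e(x_*)|=1$.

Let $D\subset\mathbb R^n$ be any ball of radius $1/4$, and let $\psi\in C_c^\infty(D)$. Since $Y$ is admissible, there are $h_\varepsilon\in Y$ with
$$\Big\|h_\varepsilon-\varepsilon^2\psi\Big(\frac{\cdot-x_\varepsilon}\varepsilon\Big)e(x_*)\Big\|_*\le\varepsilon^4 .$$
Then $\|h_\varepsilon\|_*\le C$ and $\|h_\varepsilon\|\le C\varepsilon^{2+n/2}$. Let $\dot v_\varepsilon$ and $\dot G_\varepsilon$ belong to $h_\varepsilon$, and put $w_\varepsilon=\varepsilon^{-4}\dot v_\varepsilon(x_\varepsilon+\varepsilon\,\cdot)$.

By (4.8), $\dot G_\varepsilon(x_\varepsilon+\varepsilon\,\cdot)\to-\Delta\psi$ locally uniformly. By (4.7), $D^2w_\varepsilon$ is bounded in $L^2$ on the whole rescaled domain. Since $w_\varepsilon$ vanishes on an open set filling half of the unit ball, Poincaré's inequality bounds $w_\varepsilon$ in $H^2_{\rm loc}(\mathbb R^n)$. A subsequence converges locally uniformly, and by (4.9) its limit satisfies

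$$\Delta^2w=\chi\,\Delta\psi,\qquad(1-\chi)\,w=0,\qquad D^2w\in L^2(\mathbb R^n).\tag{4.10}$$

The function $\chi$ does not depend on $\psi$.

*Third step: contradiction.* We claim that $\Delta w=0$ outside $\overline D$. If $n\ge2$, then $w$ is biharmonic, hence analytic, on the connected set $\mathbb R^n\setminus\overline D$. It vanishes a.e. on $\{\chi<1\}$, whose measure is at least $|B_1(0)|/2>|D|$. Thus $w=0$ outside $\overline D$. If $n=1$, then $w''$ is affine and square integrable on each of the two half-lines outside $\overline D$, so it vanishes there.

Since $\Delta w$ has compact support, (4.10) gives
$$\int P\,\chi\,\Delta\psi\,dx=\int\Delta w\,\Delta P\,dx=0$$
for every affine function $P$. As $D$ and $\psi$ are arbitrary, $\Delta\chi=0$ and $\Delta(x_i\chi)=0$ in $\mathbb R^n$ for all $i$. Hence $\nabla\chi=0$, and so $\chi\equiv1/2$. Now (4.10) forces $w=0$, and then $\Delta\psi=0$ for every $\psi$, which is absurd. ∎

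### 4.3. The main theorem

We use a theorem of Mignot [17]: a Lipschitz map from a separable Hilbert space into a Hilbert space is Gâteaux differentiable on a dense set.

**Theorem 4.4.** *Let $\beta>0$, and let $Y$ be an admissible space. There is a dense $G_\delta$ subset of $Y$ on which*
$$\operatorname{supp}\mu_s=\partial\mathcal C .$$
*For these $y_d$, a point $x\in\Omega$ belongs to $\partial\mathcal C$ if and only if*
$$\liminf_{\alpha\to0}\int_{B_R(x)\cap\Omega}|u_\alpha-\rho e|\,dx>0\quad\text{for all }R>0 .$$
*Moreover, $\{y_d\in Y:\mu_s\ne0\}$ is open and dense in $\{y_d\in Y:u_0\ne0\}$.*

*Proof.* For $\varphi\in C_c^\infty(\Omega)$, the number $\int\varphi\,d\mu=(y,\Lambda(\varphi e))$ depends continuously on $y_d\in H$. Hence $\{\mu(O)>0\}$ is open in $Y$ for every open set $O\subset\Omega$. For a ball $O\Subset\Omega$, the set $\mathcal N_O=\{y_d\in Y:\mu_s(O)=0\}$ is closed. Indeed, along a convergent sequence of data the densities $\rho$ are bounded in $L^2(O)$, by Lemma 2.4 and Theorem 2.6.

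Consider
$$\mathcal G_O=\{\mu_s(O)>0\}\cup\{\mu(O)=0\}\cup\{O\subset\mathcal C\}\subset Y .$$
The first set is open and the second is closed. The third is the intersection of the open sets $\{\mu(O')>0\}$ over all rational balls $O'\subset O$. Thus $\mathcal G_O$ is a $G_\delta$ set.

To prove that $\mathcal G_O$ is dense, it suffices to approximate an interior point $y_d$ of $\mathcal N_O$. Choose $h_1,h_2,\ldots\in Y$ whose span is dense in $H$. Scale them so that the first $i$ seminorms of $Y$ are at most $2^{-i}$ on $h_i$. Then $c\mapsto\sum_ic_ih_i$ is continuous from $\ell^2$ into $Y$, and
$$c\mapsto r\Big(y_d+\sum_ic_ih_i\Big)$$
is Lipschitz from $\ell^2$ into $H$.

Mignot's theorem provides interior points of $\mathcal N_O$, arbitrarily close to $y_d$, at which $r$ has two-sided derivatives in all directions from the span of the $h_i$. Since $r$ is nonexpansive in $H$, these derivatives then exist in every direction. By Lemma 4.3, at such a point either $\mu(O)=0$ or $\rho>0$ a.e. in $O$. In both cases the point lies in $\mathcal G_O$.

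By Baire's theorem, the intersection of the sets $\mathcal G_O$ over all rational balls $O\Subset\Omega$ is a dense $G_\delta$ set. Let $y_d$ belong to it, and let such a ball $O$ meet $\partial\mathcal C$. Then $\mu(O)>0$ and $O\not\subset\mathcal C$, so $\mu_s(O)>0$. This proves $\partial\mathcal C\subset\operatorname{supp}\mu_s$. Theorem 2.6 gives the reverse inclusion, and (3.2) gives the characterization of $\partial\mathcal C$.

Finally, $\{\mu_s\neq0\}$ is the union of the open sets $Y\setminus\mathcal N_O$. It is dense in the open set $\{u_0\ne0\}$, because a nonempty compact set $\mathcal C$ has nonempty boundary. ∎

**On the hypotheses.** Let $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$, and let $z\in D(A)$ with $|z|=1$. Let $\nu\ge0$ be a finite measure carried by $\{\varphi=1\}$. By (2.2), the desired state
$$y_d=\mathcal S(z\nu)+\beta\Lambda(\varphi z)$$
has the optimal control $u_0=z\nu$.

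If $\nu$ is a Dirac measure, this shows that Theorem 2.3 fails for general $y_d\in H$ when $n\ge2$. If $\nu\ne0$ has a smooth density, then $y_d\in X$ by Lemma 2.2, while $\mu_s=0$ and $\partial\mathcal C\neq\emptyset$. In Example 1.2 with smooth $\Omega$ and $z\in C_c^\infty(0,T)$, this $y_d$ belongs to $C^\infty(\overline\Omega\times[0,T])$. Hence Theorem 4.4 cannot be extended to all smooth data.

## 5. Consequences for device placement

We describe an installation by a measure $\sigma$ on $\Omega$, and the applied signals by $w\in L^2(\sigma;Z)$. With a quadratic control cost and a price for the devices, the objective is
$$F_m(\sigma,w)=\frac12\|\mathcal S(w\sigma)-y_d\|^2+\frac{\beta}{2m}\int|w|^2\,d\sigma+\frac{\beta m}2\,\sigma(\Omega).$$
Any two positive cost coefficients can be written in this form. We fix $\beta$ and consider two regimes.

- *Small, strong distributed devices.* Here $\sigma=\chi_\omega\,dx$ with $\omega\subset\Omega$ measurable, and $m\to\infty$. This is the nonconvex problem that motivates [13].
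- *Many cheap point devices.* Here $\sigma=\sum_{i=1}^N\delta_{x_i}$ with $N$ free and repetitions allowed, and $m\to0$.

**Proposition 5.1.** *Let $y_d\in H$. In both regimes $\inf F_m\to\min J_0$. If $F_m(\sigma_m,w_m)-\inf F_m\to0$, then $m\sigma_m\rightharpoonup\mu$.*

*Proof.* As in the convexification of $L^0$ costs (compare [14]), we complete the square:

$$F_m(\sigma,w)=J_0(w\sigma)+\frac\beta{2m}\int(|w|-m)^2\,d\sigma\ge\min J_0 .\tag{5.1}$$

Collapse $u_0$ to one point in each cell of a fine partition of $\Omega$. This does not increase its norm, and it changes the state little because $V\subset C^{0,1/2}(\overline\Omega;Z)$. Finitely supported controls therefore approach $\min J_0$.

Consider an atom $z\delta_x$ of such a control. In the first regime, we replace it by the constant $mz/|z|$ on the ball of volume $|z|/m$ around $x$. The last term in (5.1) then vanishes, and the states converge. In the second regime, we use $k=\lceil|z|/m\rceil$ devices at $x$ with signal $z/k$, which adds at most $\beta m/2$. Thus $\inf F_m\to\min J_0$.

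By (5.1), $w_m\sigma_m$ is minimizing for $J_0$, and $m^{-1}\int(|w_m|-m)^2d\sigma_m\to0$. Since $m\sigma_m(\Omega)$ is bounded, the Cauchy–Schwarz inequality gives $\int\big||w_m|-m\big|\,d\sigma_m\to0$. Lemma 2.1 completes the proof. ∎

For the generic data of Theorem 4.4 with $u_0\ne0$, the positive fraction $\mu_s(\Omega)/\mu(\Omega)$ of the limiting device distribution therefore lies on a Lebesgue null set that is dense in $\partial\mathcal C$. The rest has the density $\rho/\mu(\Omega)$.

## 6. Conclusion and discussion

For full observation on product domains with $n\le3$, and desired states in $H^2\cap H_0^1$, directional sparsity without $L^2$ cost or control bounds selects a distributed actuator together with a singular layer on the boundary of its support. Either part may vanish. For generic smooth data, the support of the layer is the whole boundary. For $n\ge2$ the layer contains no point actuators, so isolated peaks in computed solutions cannot represent Dirac masses of the limit control.

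Several questions are not answered here. Theorem 4.4 is a statement about Baire category. It does not decide whether a prescribed desired state is exceptional, nor whether the exceptional set is negligible in a measure-theoretic sense. We have not shown that $\mu_s$ is a surface measure, and we have not determined the width of the layer for $\alpha>0$. Domains with varying cross sections and semilinear state equations would require a replacement for the identities (1.2).
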